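# On the Limits of Accelerating Alternating Minimization in Low Dimension: Lower Bounds for Deterministic Methods That Use Only Block Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the $O(1/k)$ rate of alternating minimization can be improved on smooth convex problems with two blocks of $d$ variables each, when $d$ is much smaller than $k$. We consider all deterministic methods that learn about the objective only through $k$ exact block minimizations, without function values or gradients. For every $\alpha>0$ we prove a worst-case lower bound of order $k^{-1-\alpha}$ in dimension $d=O_\alpha(\log k)$. The hard objectives are unconstrained and strongly convex, so all block minimizers are unique. The same construction shows that these methods may need $2^{\Omega(d)}$ block minimizations to reduce the error by a constant factor when the condition number is $2^{O(d)}$. Hence they include no analogue of the ellipsoid method. Finally, we show that in every fixed dimension their worst-case error is at least $\exp(-O(k^{1/d}))$.

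## 1 Introduction and Oracle Model Formulation

We study the unconstrained two-block problem

$$H^*=\min_{\mathbf y\in\mathbb R^d,\ \mathbf z\in\mathbb R^d}H(\mathbf y,\mathbf z)\tag{1.1}$$

under two assumptions.

**[A]** The gradient of $H$ is Lipschitz continuous with constant $L$.

**[B]** $H$ is strongly convex with some parameter $\sigma>0$.

We write $\mathbf x=(\mathbf y,\mathbf z)$, denote the minimizer by $\mathbf x^*$, and call $L/\sigma$ the condition number. The *block minimization maps*

$$Y(\mathbf z)=\operatorname*{argmin}_{\mathbf y}H(\mathbf y,\mathbf z),\qquad Z(\mathbf y)=\operatorname*{argmin}_{\mathbf z}H(\mathbf y,\mathbf z)$$

are single-valued by [B]. The alternating minimization (AM) method starts from $\mathbf x_0=(\mathbf 0,Z(\mathbf 0))$ and applies $Y$ and $Z$ in turn. Let

$$R=\max\{\|\mathbf x-\mathbf x^*\|:H(\mathbf x)\le H(\mathbf x_0)\}.$$

Beck [4] analyzed AM on a much larger class, which allows constraints and nonsmooth terms and does not require [B]. For (1.1), his estimate after $k$ iterations gives

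$$H(\mathbf x_k)-H^*\le\frac{3LR^2}{k}.\tag{1.2}$$

AM uses nothing but the maps $Y$ and $Z$. We compare it with every deterministic procedure that has the same access to the problem.

> **A Block Minimization Method with $k$ Calls**
>
> **Initialization:** receive $\mathbf x_0=(\mathbf 0,Z(\mathbf 0))$.
>
> **General Step (at most $k$ times):** using the previous answers, choose deterministically one of the maps $Y,Z$ and a point $\boldsymbol\xi\in\mathbb R^d$. Receive the germ of that map at $\boldsymbol\xi$.
>
> **Output:** a point $\hat{\mathbf x}=(\hat{\mathbf y},\hat{\mathbf z})$ determined by the answers.

The germ determines the value of the map at $\boldsymbol\xi$ and all derivatives that exist there. Memory and computation are unlimited, and the queries need not lie in the span of earlier answers. The model therefore covers over-relaxation, momentum, Anderson acceleration [1], squared extrapolation [20] and Newton's method for $\mathbf y=Y(Z(\mathbf y))$, as long as they do not evaluate $H$. The best guarantee available in this model is

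$$\mathcal E(k,d)=\inf_{\text{methods with }k\text{ calls}}\ \sup_H\ \big(H(\hat{\mathbf x})-H^*\big),$$

where the supremum is over all $H$ satisfying [A] and [B] with $L\le1$ and $R\le1$. By (1.2), $\mathcal E(2k,d)\le3/k$.

The sublinear rate of AM was established for smooth problems in [5], extended to composite problems in [4], and refined by Both [6]. Diakonikolas and Orecchia [9] and Guminov et al. [11] obtained $O(1/k^2)$ variants, which also evaluate gradients. Chambolle and Pock [7] accelerated AM when the blocks are coupled quadratically. In that case a block minimization is a proximal step and so reveals a subgradient.

The closest published lower bounds we know are those of Woodworth and Srebro [21] for proximal oracles and of Arjevani and Shamir [2] for coordinate minimization oracles. Both are at the level of accelerated rates. The first uses a dimension at least proportional to $k$, and the second applies only to oblivious methods. Knyazev and Lashuk [15] showed, in a related spirit, that a variable preconditioner can slow conjugate gradients to the speed of steepest descent.

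For $k\gg d$ one would expect (1.2) to be far from optimal. If $H$ is quadratic, then $O(d)$ calls determine $Y$ and $Z$. For general $H$, accuracy $\varepsilon$ can be reached with $O(d\log(1/\varepsilon))$ gradients [17] or with $O(d^2\log(d+1)\log(1/\varepsilon))$ function values [18]. Fixed points of Euclidean and $\ell_\infty$ contractions can also be found with a number of queries polynomial in $d$ and $\log(1/\varepsilon)$ [13, 8]. Exponential lower bounds are known for general Lipschitz maps [12], but those maps need not come from convex minimization.

We show that this expectation fails for block minimization methods. In Section 3 we construct a resisting oracle and prove that its answers are the exact block minimizers of a function satisfying [A] and [B]. In Section 4 we deduce that for every $\alpha>0$ and $k\ge2$,

$$\mathcal E(k,d)\ge c_\alpha k^{-1-\alpha}\qquad\text{whenever }d\ge C_\alpha\ln k.$$

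Thus the exponent in (1.2) is optimal in this model as soon as $d/\ln k\to\infty$. An exponential lower bound in $d$ follows as well. In Section 5 we prove that $\mathcal E(k,d)\ge\exp(-Cd^2k^{1/d})$ for all $k$ and $d$, with an absolute constant $C$.

The resisting oracle technique is due to Nemirovski and Yudin [17]. Our hierarchy of variables is in the spirit of the Klee–Minty cube [14]. Forcing nested binary searches, as we do in Section 5, also underlies the two-dimensional lower bound for Tarski fixed points in [10].

## 2 Mathematical Preliminaries

This section collects two reductions and a tool for building an objective with prescribed block minimizers.

### 2.1 Scaling and padding

Let $\bar L,\bar R,\eta>0$ be independent of the method. Suppose that every method with $k$ calls has error at least $\eta$ on some instance with $L\le\bar L$ and $R\le\bar R$. Replacing $H(\mathbf x)$ by $H(\bar R\mathbf x)/(\bar L\bar R^2)$ only rescales queries and answers by a known factor. Therefore

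$$\mathcal E(k,d)\ge\frac{\eta}{\bar L\bar R^2}.\tag{2.1}$$

Our lower bounds also carry over to all larger dimensions: append variables $\mathbf x'$ and add $\frac\sigma2\|\mathbf x'\|^2$ to $H$. The new components of every answer are zero, and the estimate $R^2\le2(H(\mathbf x_0)-H^*)/\sigma$, which is the only one we use for $R$, remains valid.

### 2.2 Smooth convex interpolation

For a family of triples $(\mathbf x_i,\mathbf g_i,f_i)$ in a Euclidean space, let

$$\Delta_{ij}=f_j-f_i-\langle\mathbf g_i,\mathbf x_j-\mathbf x_i\rangle.$$

The next result is proved in [19] for finite families and in [3] for arbitrary ones.

**Lemma 2.1.** *Suppose that $\Delta_{ij}\ge\frac1{2M}\|\mathbf g_j-\mathbf g_i\|^2$ for all $i,j$. Then there is a convex function $F$ on the whole space, with $M$-Lipschitz gradient, such that $F(\mathbf x_i)=f_i$ and $\nabla F(\mathbf x_i)=\mathbf g_i$ for all $i$.*

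**Corollary 2.1.** *Let $L\ge4\sigma>0$ and suppose that*

$$\Delta_{ij}\ge\sigma\|\mathbf x_j-\mathbf x_i\|^2+\frac2L\|\mathbf g_j-\mathbf g_i\|^2\quad\text{for all }i,j.\tag{2.2}$$

*Then the triples are interpolated by a $\sigma$-strongly convex function with $L$-Lipschitz gradient.*

*Proof.* Subtract the values and gradients of $\frac\sigma2\|\cdot\|^2$ from the data. This decreases $\Delta_{ij}$ by $\frac\sigma2\|\mathbf x_j-\mathbf x_i\|^2$. Since

$$\frac1L\|\mathbf g_j-\mathbf g_i-\sigma(\mathbf x_j-\mathbf x_i)\|^2\le\frac2L\|\mathbf g_j-\mathbf g_i\|^2+\frac\sigma2\|\mathbf x_j-\mathbf x_i\|^2,$$

Lemma 2.1 applies with $M=L/2$. Now add the quadratic back. □

### 2.3 Descent maps as block minimization maps

**Lemma 2.2 (realization).** *Let $\varphi$ be a $\frac12$-strongly convex function with $\frac32$-Lipschitz gradient on a Euclidean space $\mathbb E$, and let $0<\beta\le\frac1{20}$. Let $U\subseteq\mathbb E$, and let $T:U\to\mathbb E$ be a $2$-Lipschitz map such that*

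$$\varphi(\boldsymbol\xi)-\varphi(T(\boldsymbol\xi))\ge\|T(\boldsymbol\xi)-\boldsymbol\xi\|^2+\beta\|\nabla\varphi(\boldsymbol\xi)\|^2\quad\text{for all }\boldsymbol\xi\in U.\tag{2.3}$$

*Then there is a function $H$ on $\mathbb E\times\mathbb E$, satisfying [A] and [B] with $L=6/\beta$ and $\sigma=1/50$, such that $H^*=\min\varphi$ and*

$$Y(\boldsymbol\xi)=Z(\boldsymbol\xi)=T(\boldsymbol\xi),\qquad\min_{\mathbf z}H(\boldsymbol\xi,\mathbf z)=\varphi(\boldsymbol\xi)\qquad\text{for all }\boldsymbol\xi\in U.$$

*Proof.* Let $\boldsymbol\xi^*$ minimize $\varphi$. For $\boldsymbol\xi\in U$,

$$\tfrac14\|T(\boldsymbol\xi)-\boldsymbol\xi^*\|^2\le\varphi(T(\boldsymbol\xi))-\varphi(\boldsymbol\xi^*)\le\varphi(\boldsymbol\xi)-\varphi(\boldsymbol\xi^*)\le\tfrac34\|\boldsymbol\xi-\boldsymbol\xi^*\|^2.$$

We may therefore add $\boldsymbol\xi^*$ to $U$, with $T(\boldsymbol\xi^*)=\boldsymbol\xi^*$, and keep the hypotheses. For each $\boldsymbol\xi\in U$ we prescribe the value $\varphi(\boldsymbol\xi)$ at two points:

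- at $(T(\boldsymbol\xi),\boldsymbol\xi)$, with gradient $(\mathbf 0,\nabla\varphi(\boldsymbol\xi))$;
- at $(\boldsymbol\xi,T(\boldsymbol\xi))$, with gradient $(\nabla\varphi(\boldsymbol\xi),\mathbf 0)$.

A strongly convex interpolant of these data has the required minimizers and minimal values, so it suffices to verify (2.2). Note that $L\ge120$. Let the triples $i$ and $j$ come from $\boldsymbol\xi$ and $\boldsymbol\xi'$, respectively.

If the triples are of the same type, then $\Delta_{ij}\ge\frac14\|\boldsymbol\xi'-\boldsymbol\xi\|^2$. The right-hand side of (2.2) is at most $(5\sigma+\frac9{2L})\|\boldsymbol\xi'-\boldsymbol\xi\|^2$, so (2.2) holds.

If they are of different types, put

$$A=\|T(\boldsymbol\xi')-\boldsymbol\xi'\|,\qquad B=\|T(\boldsymbol\xi')-\boldsymbol\xi\|,\qquad S=A^2+\tfrac14B^2.$$

By (2.3) and strong convexity,

$$\begin{aligned}\Delta_{ij}&=\big[\varphi(\boldsymbol\xi')-\varphi(T(\boldsymbol\xi'))\big]+\big[\varphi(T(\boldsymbol\xi'))-\varphi(\boldsymbol\xi)-\langle\nabla\varphi(\boldsymbol\xi),T(\boldsymbol\xi')-\boldsymbol\xi\rangle\big]\\&\ge S+\beta\|\nabla\varphi(\boldsymbol\xi')\|^2.\end{aligned}$$

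We have $\|\boldsymbol\xi'-\boldsymbol\xi\|\le A+B$, and hence $\|\boldsymbol\xi'-T(\boldsymbol\xi)\|\le3A+2B$. It follows that

$$\|\mathbf x_j-\mathbf x_i\|^2\le(3A+2B)^2+B^2\le29S.$$

Also, since $(A+B)^2\le5S$,

$$\|\mathbf g_j-\mathbf g_i\|^2=\|\nabla\varphi(\boldsymbol\xi)\|^2+\|\nabla\varphi(\boldsymbol\xi')\|^2\le3\|\nabla\varphi(\boldsymbol\xi')\|^2+\tfrac{45}2S.$$

Inequality (2.2) now follows from $29\sigma+45/L\le1$ and $6/L=\beta$. □

## 3 A Resisting Oracle

Throughout this section we fix positive integers $k,m,D,n$ and real numbers $r\ge4$ and $\mu\in(0,1]$. We set

$$\bar k=k+2,\qquad b=\lceil\log_2\bar k\rceil,\qquad a=\frac{12r}{\mu},\qquad K=128a^2,$$

$$w_\ell=(Km)^{D-\ell}\quad(\ell=1,\dots,D),\qquad W=mw_1.$$

### 3.1 The potential function

Let $\mathbb E$ consist of the vectors $\mathbf u=(\mathbf u^1,\dots,\mathbf u^D)$ with $\mathbf u^\ell\in\mathbb R^m$. We call $\ell$ the *level* of $\mathbf u^\ell$. Writing $|\cdot|$ for the standard norm on $\mathbb R^m$, we equip $\mathbb E$ with the Euclidean norm

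$$\|\mathbf u\|^2=\sum_{\ell=1}^Dw_\ell|\mathbf u^\ell|^2.$$

Inner products and gradients refer to this norm. We identify $\mathbb E$ isometrically with $\mathbb R^d$, where $d=mD$. We also use the seminorms

$$N_\ell(\mathbf u)=\Big(\sum_{j<\ell}a^{2(\ell-j)}|\mathbf u^j|^2\Big)^{1/2},\qquad\rho_\ell(\mathbf u)=N_\ell(\mathbf u)+|\mathbf u^\ell|.$$

In particular, $N_1=0$. The definitions give

$$\rho_\ell(\mathbf u)\le\sqrt2\,\|\mathbf u\|,\qquad\text{and, for }\ell<D,\qquad N_{\ell+1}(\mathbf u)\ge\frac a{\sqrt2}\,\rho_\ell(\mathbf u).\tag{3.1}$$

Summing geometric series, with $\sum_{t\ge1}m(128m)^{-t}\le\frac1{127}$, we also obtain

$$m\sum_\ell w_\ell N_\ell(\mathbf u)^2\le\frac{\|\mathbf u\|^2}{127},\qquad m\sum_\ell w_\ell\le\frac{128}{127}W.\tag{3.2}$$

A *target of level $\ell$* is a continuously differentiable function $\gamma:\mathbb E\to[-1,1]$ with the following property. For all $\boldsymbol\xi$ and $\mathbf u$, the derivative of $t\mapsto\gamma(\boldsymbol\xi+t\mathbf u)$ is bounded in absolute value by $N_\ell(\mathbf u)$ and is Lipschitz with constant $N_\ell(\mathbf u)^2$. Such a function depends only on levels $1,\dots,\ell-1$. The targets of level 1 are the constants in $[-1,1]$.

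Let $h:\mathbb R\to\mathbb R$ be given by $h(0)=0$ and

$$h'(t)=\min\{1,\max\{0,(5-|t|)/4\}\}.$$

Then $|h|\le3$, $h'=1$ on $[-1,1]$, and $h'$ is $\frac14$-Lipschitz. Given targets $\gamma_1^\ell,\dots,\gamma_m^\ell$ of each level $\ell$, define

$$\varphi(\boldsymbol\xi)=\frac12\|\boldsymbol\xi\|^2-\sum_{\ell=1}^Dw_\ell\sum_{i=1}^m\gamma_i^\ell(\boldsymbol\xi)\,h(\xi_i^\ell).\tag{3.3}$$

Let $\mathbf e_i^\ell$ be the vector of norm one in the positive direction of the coordinate $\xi_i^\ell$.

**Lemma 3.1.** *For every choice of targets the following hold.*

*(i) $\varphi$ is $\frac12$-strongly convex and has $\frac32$-Lipschitz gradient.*

*(ii) $\|\nabla\varphi(\boldsymbol\xi)-\boldsymbol\xi\|^2\le2W$ for all $\boldsymbol\xi$.*

*(iii) If $s\in\{-1,1\}$ and $s(\gamma_i^\ell(\boldsymbol\xi)-\xi_i^\ell)\ge\mu/2$, then $\langle\nabla\varphi(\boldsymbol\xi),s\mathbf e_i^\ell\rangle\le-\frac\mu4\sqrt{w_\ell}$.*

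*Proof.* Let $P(t)$ be the double sum in (3.3) evaluated at $\boldsymbol\xi+t\mathbf u$, and abbreviate $N_\ell=N_\ell(\mathbf u)$.

(i) The function $P'$ is Lipschitz. By (3.2), almost everywhere,

$$\begin{aligned}|P''|&\le\sum_{\ell,i}w_\ell\Big(\tfrac14(u_i^\ell)^2+2|u_i^\ell|N_\ell+3N_\ell^2\Big)\\&\le\sum_{\ell,i}w_\ell\Big(\tfrac38(u_i^\ell)^2+11N_\ell^2\Big)\le\tfrac12\|\mathbf u\|^2.\end{aligned}$$

(ii) By the Cauchy–Schwarz inequality and (3.2),

$$|P'|\le\sum_{\ell,i}w_\ell\big(|u_i^\ell|+3N_\ell\big)\le\sqrt{\tfrac{128}{127}W}\,\Big(1+\tfrac3{\sqrt{127}}\Big)\|\mathbf u\|\le\sqrt{2W}\,\|\mathbf u\|.$$

(iii) Write $\gamma=\gamma_i^\ell(\boldsymbol\xi)$ and $x=\xi_i^\ell$. Then

$$\frac{\partial\varphi}{\partial\xi_i^\ell}=w_\ell\big(x-\gamma h'(x)\big)+\omega,$$

where $\omega$ comes from differentiating the targets of levels greater than $\ell$. It satisfies

$$|\omega|\le3w_\ell\sum_{t\ge1}m\Big(\frac a{Km}\Big)^t\le\frac{3w_\ell}{128a-1}\le\frac{\mu w_\ell}4.$$

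We claim that $s(\gamma h'(x)-x)\ge\mu/2$. For $|x|\le1$ this is the hypothesis. Otherwise the hypothesis forces $sx<-1$. Then $s(\gamma h'(x)-x)$ is a convex combination of $s(\gamma-x)$ and $-sx$, and both are at least $\mu/2$.

Consequently $s\,\partial\varphi/\partial\xi_i^\ell\le-\mu w_\ell/4$. Dividing by $\sqrt{w_\ell}$ proves (iii). □

### 3.2 Marks and marking rules

The oracle chooses the targets only after the method has stopped. Until then it records constraints on them. A *mark of level $\ell$* is a triple $(\mathbf p,i,s)$ with $\mathbf p\in\mathbb E$, $i\in\{1,\dots,m\}$ and $s\in\{-1,1\}$. The targets *respect* this mark if

$$s\big(\gamma_i^\ell(\mathbf p)-p_i^\ell\big)\ge\mu.\tag{3.4}$$

The *core* of the mark is the open set $\{\boldsymbol\xi:\rho_\ell(\boldsymbol\xi-\mathbf p)<\mu/4\}$.

A *marking rule* for level $\ell$ is a procedure that is offered at most $\bar k$ points, one at a time. It either refuses an offered point $\mathbf p$ or accepts it by creating a mark $(\mathbf p,i,s)$ of level $\ell$. We require two properties.

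**[R1]** At every moment there exist targets of level $\ell$ that respect all marks created by the rule.

**[R2]** If the rule refuses $\mathbf p$, then it has already created at least $n$ marks whose points $\mathbf p'$ satisfy $N_\ell(\mathbf p-\mathbf p')\le r$.

Two such rules are given in Sections 4 and 5. For now, assume that each level has one. The oracle treats a point $\boldsymbol\xi$ as follows.

> **Processing a Point $\boldsymbol\xi$**
>
> If $\boldsymbol\xi$ lies in the core of an existing mark, do nothing. Otherwise offer $\boldsymbol\xi$ to the rules of levels $D,D-1,\dots,1$, in this order, until one of them accepts it.

The next lemma is the source of the exponential lower bound.

**Lemma 3.2.** *Suppose that $\bar k\le n^D$ and that at most $\bar k$ points are processed. Then no point is refused by all levels, and at most $\bar k/n^{D-1}$ marks of level 1 are created.*

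*Proof.* Let $M_\ell$ be the number of marks of level $\ell$ at a given moment, and let $\ell<D$. Consider two marks of level $\ell$, with points $\mathbf p$ and $\mathbf p'$. The later point is outside the core of the earlier mark, so (3.1) gives

$$N_{\ell+1}(\mathbf p-\mathbf p')\ge\frac{a\mu}{4\sqrt2}>2r.$$

The point of every mark of level $\ell$ was refused by level $\ell+1$. By [R2], at least $n$ marks of level $\ell+1$ lie within $N_{\ell+1}$-distance $r$ of it. These groups of marks are disjoint by the displayed inequality. Hence $M_{\ell+1}\ge nM_\ell$, and

$$n^{D-1}M_1\le M_D\le\bar k.$$

If level 1 refused a point, then [R2] would give $M_1\ge n$, and so $M_D\ge n^D\ge\bar k$. This is impossible, because fewer than $\bar k$ points were processed earlier. □

### 3.3 The answers

Number the marks $(\mathbf p_j,i_j,s_j)$ in order of creation, and let $\ell_j$ be their levels. Define

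$$t_j(\boldsymbol\xi)=\min\Big\{1,\max\Big\{0,\ 2-\frac4\mu\rho_{\ell_j}(\boldsymbol\xi-\mathbf p_j)\Big\}\Big\},\qquad\theta_j=t_j^{\,b},\qquad\pi_j=\prod_{j'<j}(1-\theta_{j'}).$$

The weights $\theta_j\pi_j$ give priority to older marks. They resemble the partitions of unity used for Lipschitz extension in [16]. Put

$$\mathbf v(\boldsymbol\xi)=\sum_j\theta_j(\boldsymbol\xi)\pi_j(\boldsymbol\xi)\,s_j\mathbf e_{i_j}^{\ell_j},\qquad T(\boldsymbol\xi)=(1-\delta)\boldsymbol\xi+\tau\mathbf v(\boldsymbol\xi),\tag{3.5}$$

where $\tau=\mu/(48b)$ and $\delta=\tau\mu/(8W)$. The map $T$ depends on the marks but not on the targets.

**Lemma 3.3.** *Suppose that there are at most $\bar k$ marks, and let $U$ be the union of their cores.*

*(i) Creating further marks does not change $T$ on $U$.*

*(ii) $T$ is $2$-Lipschitz.*

*(iii) If the targets respect all marks, then (2.3) holds on $U$ with $\beta=\mu^2/(768\,bW)$.*

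*Proof.* We have $\sum_j\theta_j\pi_j=1-\prod_j(1-\theta_j)\le1$, with equality on $U$.

(i) On the core of the $j$-th mark $\theta_j=1$. Hence $\pi_{j'}=0$ there for all $j'>j$.

(ii) By (3.1), each $t_j$ is $(6/\mu)$-Lipschitz. Regard $\mathbf v$ as a polynomial in the variables $\theta_j$. Its partial derivative with respect to $\theta_j$ is $\pi_j$ times a difference of two vectors of norm at most one. Considering $t\ge\frac12$ and $t<\frac12$ separately shows that $t^{b-1}\le2t^b+2/\bar k$ on $[0,1]$. Thus, along any line traversed at unit speed, the derivative of $\mathbf v$ has norm at most

$$\sum_j2\pi_j\cdot b\Big(2\theta_j+\frac2{\bar k}\Big)\cdot\frac6\mu\le\frac{48b}\mu=\frac1\tau$$

almost everywhere. This proves (ii).

(iii) Fix $\boldsymbol\xi\in U$, and write $\mathbf g=\nabla\varphi(\boldsymbol\xi)$ and $\mathbf u=T(\boldsymbol\xi)-\boldsymbol\xi$. If $\theta_j(\boldsymbol\xi)>0$, then $\rho_{\ell_j}(\boldsymbol\xi-\mathbf p_j)<\mu/2$. By (3.4) and the definition of a target,

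$$s_j\big(\gamma_{i_j}^{\ell_j}(\boldsymbol\xi)-\xi_{i_j}^{\ell_j}\big)\ge\mu-\rho_{\ell_j}(\boldsymbol\xi-\mathbf p_j)\ge\frac\mu2.$$

Since $w_\ell\ge1$, Lemma 3.1(iii) yields

$$\langle\mathbf g,\mathbf v(\boldsymbol\xi)\rangle\le-\frac\mu4,\qquad\text{while}\qquad\|\mathbf v(\boldsymbol\xi)\|\le1.\tag{3.6}$$

By Lemma 3.1(ii), $\langle\mathbf g,\boldsymbol\xi\rangle\ge\frac12\|\mathbf g\|^2+\frac12\|\boldsymbol\xi\|^2-W$. Therefore

$$-\langle\mathbf g,\mathbf u\rangle\ge\frac{\tau\mu}8+\frac\delta2\|\boldsymbol\xi\|^2+\frac\delta2\|\mathbf g\|^2.$$

On the other hand,

$$\frac74\|\mathbf u\|^2\le\frac72\tau^2+\frac72\delta^2\|\boldsymbol\xi\|^2\le\frac{\tau\mu}8+\frac\delta2\|\boldsymbol\xi\|^2.$$

Combining these inequalities with Lemma 3.1(i), we get

$$\varphi(\boldsymbol\xi)-\varphi(\boldsymbol\xi+\mathbf u)\ge-\langle\mathbf g,\mathbf u\rangle-\frac34\|\mathbf u\|^2\ge\|\mathbf u\|^2+\frac\delta2\|\mathbf g\|^2.$$

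Finally, $\delta/2=\beta$. □

We can now describe the oracle in full.

> **The Resisting Oracle**
>
> **Initialization:** process $\mathbf 0$ and announce $\mathbf x_0=(\mathbf 0,T(\mathbf 0))$.
>
> **General Step:** when $Y$ or $Z$ is called at $\boldsymbol\xi$, process $\boldsymbol\xi$ and return the germ of the current map $T$ at $\boldsymbol\xi$.
>
> **Termination:** when the method outputs $(\hat{\mathbf y},\hat{\mathbf z})$, process $\hat{\mathbf y}$.

**Theorem 3.1.** *Suppose that each level has a marking rule satisfying [R1] and [R2], and that $\bar k\le n^D$. Run a block minimization method with $k$ calls against the resisting oracle. Choose any targets that respect all resulting marks, and let $\varphi$ be given by (3.3). Then there is a function $H$, satisfying [A] and [B] with*

$$\sigma=\frac1{50},\qquad\frac L\sigma\le\kappa:=b\,(Km)^D,$$

*for which all answers of the oracle are correct, and*

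$$H(\mathbf x_0)-H^*\le2W,\qquad R^2\le200W,\qquad H(\hat{\mathbf x})-H^*\ge\frac13\|\nabla\varphi(\hat{\mathbf y})\|^2\ge\frac{\mu^2}{48}.$$

*Proof.* At most $\bar k$ points are processed. By Lemma 3.2, each of them lies in a core once it has been processed. Cores are open, so Lemma 3.3(i) shows that every answer is a germ of the final map $T$.

By Lemmas 3.1 and 3.3, we may apply Lemma 2.2 to the final $T$ and $U$. The resulting function has $Y=Z=T$ on $U$, so all answers are correct. Its condition number is

$$\frac{300}\beta=\frac{230400}{\mu^2}\,b\,K^{D-1}m^D\le\kappa,$$

because $K=18432\,r^2/\mu^2\ge294912/\mu^2$.

Since $\mathbf 0\in U$, Lemma 3.1 gives

$$H(\mathbf x_0)-H^*=\varphi(\mathbf 0)-\min\varphi\le\|\nabla\varphi(\mathbf 0)\|^2\le2W.$$

Strong convexity then gives $R^2\le4W/\sigma=200W$. Since $\hat{\mathbf y}\in U$,

$$H(\hat{\mathbf x})-H^*\ge\varphi(\hat{\mathbf y})-\min\varphi\ge\frac13\|\nabla\varphi(\hat{\mathbf y})\|^2,$$

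and $\|\nabla\varphi(\hat{\mathbf y})\|\ge\mu/4$ by (3.6). □

When applying (2.1) to these instances, we may take $\bar L\bar R^2=4\kappa W$.

## 4 Logarithmic Dimension

In this section we give a rule with $n=m$ for which $r$ and $\mu$ are absolute constants. Each additional level then multiplies the required number of calls by $m$, and multiplies the factor $(Km)^D$ in the condition number by only $O(m)$.

### 4.1 The coordinate rule

> **The Coordinate Rule for Level $\ell$**
>
> Call an index $i$ *blocked* at $\mathbf p$ if some mark $(\mathbf p',i,s')$ of level $\ell$ satisfies $N_\ell(\mathbf p-\mathbf p')\le4$. If all $m$ indices are blocked, refuse $\mathbf p$. Otherwise create the mark $(\mathbf p,i,s)$, where $i$ is the smallest unblocked index and $s$ is a sign with $sp_i^\ell\le0$.

**Lemma 4.1.** *The coordinate rule satisfies [R1] and [R2] with $n=m$, $r=4$ and $\mu=1$.*

*Proof.* Property [R2] holds because each blocked index accounts for a different mark. For [R1], let

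$$\chi(t)=\begin{cases}1-t^2/2,&0\le t\le1,\\(2-t)^2/2,&1\le t\le2,\\0,&t\ge2.\end{cases}$$

The quantities $|\chi'(t)|$, $|\chi''(t)|$ and $|\chi'(t)/t|$ are at most one wherever they are defined. Hence the radial function with profile $\chi$ on a Euclidean space has a gradient that is bounded by one and $1$-Lipschitz. Since $N_\ell$ is the Euclidean norm of a linear map, $\chi(N_\ell(\cdot-\mathbf p))$ is a target of level $\ell$. Set

$$\gamma_i^\ell(\boldsymbol\xi)=\sum s\,\chi\big(N_\ell(\boldsymbol\xi-\mathbf p)\big),$$

where the sum is over the marks $(\mathbf p,i,s)$ of level $\ell$ with the given index $i$.

The points of these marks are at pairwise $N_\ell$-distance greater than 4. The summands therefore have disjoint supports, and $\gamma_i^\ell$ is a target. At each of these marks, $s(\gamma_i^\ell(\mathbf p)-p_i^\ell)=1-sp_i^\ell\ge1$. □

### 4.2 Lower bounds

For the coordinate rule, $a=48$ and $K=K_0:=294912$.

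**Theorem 4.1.** *Let $m,D,k$ be positive integers with $k+2\le m^D/2$. Let $d\ge mD$ and*

$$\kappa=\lceil\log_2(k+2)\rceil\,(K_0m)^D.$$

*For every deterministic block minimization method with $k$ calls there is a function $H$ on $\mathbb R^d\times\mathbb R^d$, satisfying [A] and [B] with $L/\sigma\le\kappa$, such that*

$$H(\hat{\mathbf x})-H^*\ge\frac1{192}\big(H(\mathbf x_0)-H^*\big)>0.\tag{4.1}$$

*Moreover, $\mathcal E(k,d)\ge1/(384\kappa)$.*

*Proof.* By Section 2.1 we may assume that $d=mD$. Use the coordinate rule at every level, and take the targets from Lemma 4.1.

By Lemma 3.2 there are at most $m/2$ marks of level 1. Hence at least $m/2$ indices $i$ occur in no mark of level 1. For each such index, redefine $\gamma_i^1$ to be a constant $s_i\in\{-1,1\}$ with $s_i\hat y_i^1\le0$. The targets still respect all marks.

For these indices, Lemma 3.1(iii) gives $|\langle\nabla\varphi(\hat{\mathbf y}),\mathbf e_i^1\rangle|\ge\frac14\sqrt{w_1}$. The vectors $\mathbf e_i^1$ are orthonormal, so $\|\nabla\varphi(\hat{\mathbf y})\|^2\ge W/32$.

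Theorem 3.1 now provides a function with $H(\hat{\mathbf x})-H^*\ge W/96$ and $H(\mathbf x_0)-H^*\le2W$. The initial error is positive because $\nabla\varphi(\mathbf 0)\ne\mathbf 0$ by (3.6). This proves (4.1), and the last assertion follows from (2.1). □

Taking $m$ to be a large constant gives our main result.

**Theorem 4.2 (lower bound in logarithmic dimension).** *For every $\alpha>0$ there are constants $c_\alpha,C_\alpha>0$ such that, for all $k\ge2$ and $d\ge C_\alpha\ln k$,*

$$\mathcal E(k,d)\ge\frac{c_\alpha}{k^{1+\alpha}}.$$

*In the same range, every deterministic block minimization method with $k$ calls satisfies (4.1) on some instance whose condition number is at most $C_\alpha k^{1+\alpha}$.*

*Proof.* Let $m=\lceil K_0^{2/\alpha}\rceil\ge2$, and let $D$ be the least integer with $m^D\ge2(k+2)$. Then $mD=O_\alpha(\ln k)$ and $m^D\le2m(k+2)$. Since $K_0\le m^{\alpha/2}$, the number $\kappa$ in Theorem 4.1 satisfies

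$$\kappa\le\lceil\log_2(k+2)\rceil\,\big(2m(k+2)\big)^{1+\alpha/2}=O_\alpha(k^{1+\alpha}).$$

Both assertions follow from Theorem 4.1. □

**Corollary 4.1 (exponential lower bound).** *Let $d\ge6$ be even. Every deterministic block minimization method with at most $2^{d/2-1}-2$ calls satisfies (4.1) on some instance with $L/\sigma\le2^{11d}$. In particular, no such method reduces the initial error by a factor of $200$ on all instances with a number of calls polynomial in $d$ and $\log(L/\sigma)$.*

*Proof.* Apply Theorem 4.1 with $m=2$, $D=d/2$ and $k=2^{D-1}-2$. Then $\kappa\le D(2K_0)^D\le(4K_0)^D\le2^{11d}$. □

**Remark 4.1.** AM reduces the error by any constant factor in $O(L/\sigma)$ calls [5, 6]. By Theorem 4.2, the exponent of the condition number in this estimate cannot be lowered by any block minimization method, even in a dimension logarithmic in the number of calls. The exclusion of function values is essential here. On the instances of Corollary 4.1, a number of function values polynomial in $d$ suffices [18]. Exact block minimizers can thus be exponentially less informative than function values.

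## 5 Fixed Dimension

Theorem 4.1 applies only when $k$ is at most exponential in $d$. To treat all $k$, we take $m=1$ and $D=d$, and let each level resist a binary search.

### 5.1 The bisection rule

Given $n\ge1$, set

$$\mu=2^{-n-2},\qquad\lambda=\frac\mu{\sqrt d},\qquad r=\frac{2\bar k}\lambda.\tag{5.1}$$

The rule for level $\ell$ maintains a lower bound $A_t$ and an upper bound $B_t$ for its target, where $t$ is the number of points it has accepted. We write $G_t=B_t-A_t$ and $\lambda_t=\lambda t/\bar k$.

> **The Bisection Rule for Level $\ell$**
>
> **Initialization:** $A_0\equiv-1$ and $B_0\equiv1$.
>
> **General Step:** suppose that $t-1$ points have been accepted and that $\mathbf p$ is offered. Refuse it if $G_{t-1}(\mathbf p)\le2^{1-n}$. Otherwise put $\mathbf p_t=\mathbf p$ and $c=\frac12(A_{t-1}(\mathbf p)+B_{t-1}(\mathbf p))$.
>
> - If $p^\ell\le c$, create the mark $(\mathbf p,1,+1)$. Set $A_t=\max\{A_{t-1},\,c-\lambda_tN_\ell(\cdot-\mathbf p)\}$ and $B_t=B_{t-1}$.
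> - If $p^\ell>c$, create the mark $(\mathbf p,1,-1)$. Set $B_t=\min\{B_{t-1},\,c+\lambda_tN_\ell(\cdot-\mathbf p)\}$ and $A_t=A_{t-1}$.

The slopes $\lambda_t$ increase with $t$. This prevents a short interval at one point from producing short intervals far away.

**Lemma 5.1.** *The bisection rule satisfies [R1] and [R2] with the parameters (5.1).*

*Proof.* By induction, $A_t$ and $B_t$ are $\lambda_t$-Lipschitz with respect to $N_\ell$. Since $\lambda_t-\lambda_{t-1}=2/r$, either update gives, for every $\boldsymbol\xi$,

$$G_t(\boldsymbol\xi)\ge\min\Big\{G_{t-1}(\boldsymbol\xi),\ \frac12G_{t-1}(\mathbf p_t)+\frac2rN_\ell(\boldsymbol\xi-\mathbf p_t)\Big\}.\tag{5.2}$$

In particular, $G_t>2^{-n}=4\mu$ everywhere.

To prove [R1], let $\tilde\gamma=\frac12(A_t+B_t)$. This function takes values in $[-1,1]$ and is $\lambda$-Lipschitz with respect to $N_\ell$. A mark with $s=1$ has $A_t(\mathbf p)\ge p^\ell$, and a mark with $s=-1$ has $B_t(\mathbf p)\le p^\ell$. In both cases,

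$$s\big(\tilde\gamma(\mathbf p)-p^\ell\big)\ge\tfrac12G_t(\mathbf p)\ge2\mu.$$

It remains to smooth $\tilde\gamma$. On the first $\ell-1$ coordinates, $N_\ell$ is a Euclidean norm. Let $\boldsymbol\zeta$ be a standard Gaussian vector for this norm, and set $\gamma(\boldsymbol\xi)=\operatorname{E}\tilde\gamma(\boldsymbol\xi+\boldsymbol\zeta)$. Then $|\gamma-\tilde\gamma|\le\lambda\sqrt d=\mu$.

The first derivative of $\gamma$ along $\mathbf u$ is bounded by $\lambda N_\ell(\mathbf u)$. Gaussian integration by parts bounds the second derivative by $\lambda N_\ell(\mathbf u)^2$. Since $\lambda\le1$, the function $\gamma$ is a target, and it respects all marks.

To prove [R2], we show the following by induction on $t$, for all $\boldsymbol\xi$ and all integers $j\ge0$:

> If $G_t(\boldsymbol\xi)\le2^{1-j}$, then at least $j$ of the points $\mathbf p_1,\dots,\mathbf p_t$ lie within $N_\ell$-distance $r(1-2^{-j})$ of $\boldsymbol\xi$.

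The statement is trivial for $j=0$ and vacuous for $t=0$, $j\ge1$. Let $t,j\ge1$. If $G_{t-1}(\boldsymbol\xi)\le2^{1-j}$, the induction hypothesis applies directly. Otherwise (5.2) gives

$$G_{t-1}(\mathbf p_t)\le2^{2-j},\qquad N_\ell(\boldsymbol\xi-\mathbf p_t)\le r2^{-j}.$$

By the induction hypothesis, $j-1$ earlier points lie within distance $r(1-2^{1-j})$ of $\mathbf p_t$. These points and $\mathbf p_t$ itself lie within distance $r(1-2^{-j})$ of $\boldsymbol\xi$, which completes the induction. The case $j=n$ gives [R2]. □

### 5.2 The lower bound

**Theorem 5.1 (lower bound in every dimension).** *There is an absolute constant $C$ such that, for all $k,d\ge1$,*

$$\mathcal E(k,d)\ge\exp\big(-Cd^2k^{1/d}\big).$$

*Thus, for fixed $d$ and $\varepsilon\to0$, a deterministic block minimization method needs $\Omega\big((\ln(1/\varepsilon))^d\big)$ calls to guarantee error $\varepsilon$ on all instances with $L,R\le1$.*

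*Proof.* Let $n=\lceil\bar k^{1/d}\rceil$, and use the bisection rule at every level. Here $W=K^{d-1}$ and $\kappa=bK^d$. Theorem 3.1 and (2.1) give

$$\mathcal E(k,d)\ge\frac{\mu^2}{192\,bK^{2d-1}}\ge\frac1{bK^{2d}}.$$

By (5.1), $a=384\cdot4^n\,\bar k\sqrt d$, and so $K\le2^{25}\,16^n\,\bar k^2d$. We have $n\le2\bar k^{1/d}$, $\ln\bar k\le d\,\bar k^{1/d}$ and $\bar k\le3k$. Hence $\ln K$ and $\ln b$ are both $O(dk^{1/d})$, with absolute constants, and the result follows. □

**Remark 5.1.** For $d=1$, Theorem 5.1 is sharp up to the constant $C$. Let $\psi(y)=\min_zH(y,z)$. This function is convex, and $\psi(Y(Z(y)))<\psi(y)$ unless $y=y^*$. Hence $Y(Z(y))-y$ has the sign of $y^*-y$, and bisection applies. Since $\psi(y)-H^*\le\frac L2(y-y^*)^2$, we obtain $\mathcal E(2j+1,1)\le\frac12\,4^{-j}$. Theorem 5.1 shows that such a linear rate, uniform over the class, is already impossible for $d=2$.

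**Remark 5.2.** We have not proved a matching upper bound for fixed $d\ge2$. We also do not know whether the dimension in Theorem 4.2 can be reduced further, or whether that theorem holds with $\alpha=0$. The constants are large and have not been optimized. Finally, the hard function depends on $k$ and on the method, and the proofs do not cover randomized methods.
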